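# Self-tuning HSS-like methods that match the best diagonal parameters up to polylogarithmic factors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We allow the accelerated Hermitian and skew-Hermitian splitting (AHSS) iteration any number of parameters, up to one for each unknown. Take a generalized saddle-point matrix of order $n$ with a positive definite $(1,1)$-block and full-rank constraints, and let $\kappa$ be the ratio of two known, possibly crude, spectral bounds. Let $k_*$ be the fewest steps in which any fixed parameters reduce every error for this matrix by the factor $3\kappa$, allowing any polynomial acceleration bounded by one on the unit disc.

We give a randomized procedure that, in exact arithmetic and with probability at least $1-\delta$, uses $O(k_*\log^8(n\kappa/\delta))$ AHSS sweeps and finds parameters with which an averaged AHSS iteration reaches any tolerance $\varepsilon\le 1/(3\kappa)$ in $O(k_*\log(1/\varepsilon))$ steps. The constants are absolute, whatever the number of parameters. The result also holds for non-Hermitian positive definite systems.

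KEY WORDS: saddle-point problem; Hermitian and skew-Hermitian splitting; optimal parameters; diagonal scaling; randomized algorithm

## 1. INTRODUCTION

Our subject is the choice of parameters in splitting methods for the generalized saddle-point problem

$$Ax\equiv\begin{bmatrix}B&E\\-E^*&C\end{bmatrix}\begin{bmatrix}y\\z\end{bmatrix}=b \tag{1}$$

Here $B\in\mathbb C^{p\times p}$ and $C\in\mathbb C^{q\times q}$ are Hermitian, $B\succ0$, $C\succeq0$, $E$ has rank $q$, and $n=p+q$.

The *Hermitian and skew-Hermitian splitting* (HSS) iteration of Bai, Golub and Ng [1] was applied to (1) by Benzi and Golub [2]. Bai and Golub [3] gave each diagonal block its own parameter, which yields the *accelerated* (AHSS) iteration at no extra cost per step. Optimal parameters are known for $B=I$ and $C=0$ [3, 4], for certain other block matrices [5], and for a model problem amenable to Fourier analysis [6].

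For general $B$ and $C=0$, Bai [7] determined *quasi-optimal* parameters. They minimize an upper bound on the spectral radius formed from the extreme eigenvalues of $B$ and $E^*E$. Three difficulties remain, all visible in [7]. The bound ignores the relative position of the blocks. The case $C\ne0$ is left open. Finally, the spectral data are hard to obtain, and each additional parameter makes tuning harder.

Later rules for HSS use a Frobenius-norm criterion [8] or estimate the minimizer of the classical bound [9]. For the related Douglas–Rachford and ADMM iterations, there are optimal step sizes for particular quadratic problems [10] and metrics that minimize a bound on the rate [11]. There are also adaptive step sizes with a convergence proof [12], and an online framework for tuning preconditioners [13]. We know of no earlier bound on the total work, tuning included, by a polylogarithmic multiple of the best iteration count for the given matrix when the number of parameters is unrestricted.

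In this paper we prove such a bound (Theorem 4.2). The comparison is with the best fixed diagonal parameters, at the tolerance and with the accelerations specified in (8). The proof has three parts.

1. The scaled inverse of the preconditioned matrix has the same nonzero singular values as a diagonal scaling of one fixed matrix. Its norm $\nu$ is therefore log-convex in the logarithms of the parameters.
2. Nearly optimal parameters lie in an explicit box whose width does not depend on $n$. The minimum of $\nu$ over this box determines the best iteration count over *all* positive parameters, up to a logarithmic factor.
3. A truncated form of $\nu$ can be minimized by balancing the slowly converging components. The cost of an update is governed by the optimal value of $\nu$, however poor the current parameters are.

The closest complexity result that we know concerns ordinary diagonal preconditioning of positive definite matrices. Jambulapati *et al.* [14] find a nearly optimal preconditioner in about $\kappa_*^{3/2}$ matrix–vector products, where $\kappa_*$ is the optimal condition number. This is the cube of the corresponding conjugate gradient bound. In our setting the tuning cost is linear in the iteration count.

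Several ingredients are borrowed. Convexity of norms under exponential scaling is known; see Sezginer and Overton [15] and Doğan, Ergür and Tsigaridas [16]. Restarted averaging is used for primal–dual methods in [17]. Our update resembles Osborne's balancing [18] and the norm-ratio rule of [12], and it uses stochastic trace estimation [19].

Section 2 describes the iterations, Section 3 characterizes the optimal parameters, and Section 4 computes them. Section 5 treats the preconditioned matrices and gives an example. Section 6 states the limitations, and Appendix A contains three technical lemmas.

Throughout, $\|\cdot\|$ is the Euclidean norm, $H=(A+A^*)/2$ and $S=(A-A^*)/2$. We assume that numbers $0<\underline\lambda<\overline\lambda$ are given, with $\kappa:=\overline\lambda/\underline\lambda\ge3$, such that for all $x=(y,z)\in\mathbb C^p\times\mathbb C^q$

$$\|H\|,\|S\|\le\overline\lambda,\qquad x^*Hx\ge\underline\lambda\|y\|^2,\qquad \|Sx\|^2\ge\underline\lambda\overline\lambda\,(\|z\|^2-\|y\|^2) \tag{2}$$

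Only (2) is used in the proofs. It implies that $A$ is nonsingular, because $Ax=0$ forces $y=0$ and $Hx=Sx=0$. For (1), it suffices to take

$$\overline\lambda\ge\max\{\|B\|,\|C\|,\|E\|\},\qquad \underline\lambda\le\min\{\lambda_{\min}(B),\ \lambda_{\min}(E^*E)/\overline\lambda\}$$

With $q=0$, condition (2) covers every matrix with a positive definite Hermitian part. It also covers (1) when $B$ is non-Hermitian with a positive definite Hermitian part, once the second block row and column are scaled so that $E^*E\succeq2\|B\|^2I$. This follows from $\|Ez\|^2\le2\|Sx\|^2+2\|B\|^2\|y\|^2$.

## 2. THE MULTI-PARAMETER AHSS ITERATION METHODS

Partition the unknowns into $m$ groups, with coordinate projectors $P_1,\dots,P_m$. The parameter matrices are

$$\Lambda=\Lambda(t)=\sum_{j=1}^m e^{t_j}P_j,\qquad t\in\mathbb R^m$$

We write functions of $\Lambda$ and of $t$ interchangeably.

**The multi-parameter AHSS iteration method.** From $x^{(0)}$, compute for $k=0,1,\dots$

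$$(\Lambda+H)x^{(k+1/2)}=(\Lambda-S)x^{(k)}+b,\qquad(\Lambda+S)x^{(k+1)}=(\Lambda-H)x^{(k+1/2)}+b$$

This is the preconditioned HSS method [20] with a diagonal parameter matrix. One group gives HSS, and the two groups $y$ and $z$ give AHSS. For (1) and $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$, a step solves systems with $\Lambda_1+B$, $\Lambda_2+C$ and $\Lambda_2+E^*\Lambda_1^{-1}E$. Their sparsity structure does not depend on $m$.

A *sweep* is one solve with $\Lambda+H$, one solve with $\Lambda+S$ or its adjoint, and $O(n)$ further operations. All solves are exact.

The iteration matrix and the preconditioner are

$$\mathscr L=(\Lambda+S)^{-1}(\Lambda-H)(\Lambda+H)^{-1}(\Lambda-S),\qquad M=\tfrac12(\Lambda+H)\Lambda^{-1}(\Lambda+S)$$

and $M^{-1}A=I-\mathscr L$. Set $\hat H=\Lambda^{-1/2}H\Lambda^{-1/2}$, $\hat S=\Lambda^{-1/2}S\Lambda^{-1/2}$ and

$$Y_1=(I+\hat S)^{-1},\quad Y_2=(I+\hat H)^{-1},\quad V_1=\Lambda^{-1/2}(\Lambda+S),\quad V_2=\Lambda^{-1/2}(\Lambda+H)$$

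Then $T:=V_1\mathscr LV_1^{-1}=(2Y_2-I)(2Y_1-I)$ is the product of a Hermitian contraction and a unitary matrix, so $\|T\|\le1$. The matrix $K:=I-T$ is similar to $M^{-1}A$ and satisfies

$$K=2Y_2(\hat H+\hat S)Y_1,\qquad K^{-1}=\tfrac12V_1A^{-1}V_2^* \tag{3}$$

A product with $K$ or $K^*$ costs one sweep. We define

$$\nu(\Lambda):=\|K^{-1}\|\ge\tfrac12,\qquad \|x\|_\Lambda^2:=\|V_1x\|^2=x^*\Lambda x+(Sx)^*\Lambda^{-1}Sx \tag{4}$$

Let $\mathscr B=[\log\underline\lambda,\log\overline\lambda]^m$. By (2),

$$\underline\lambda^{1/2}\|x\|\le\|x\|_{\Lambda(t)}\le\sqrt2\,\kappa\,\underline\lambda^{1/2}\|x\|\qquad(t\in\mathscr B) \tag{5}$$

**The averaged AHSS iteration method.** Given $N\ge\nu(\Lambda)$, put $\ell=\lceil4N\rceil-1$. In each cycle, perform $\ell$ AHSS steps and restart from the arithmetic mean of $x^{(0)},\dots,x^{(\ell)}$.

Let $\mathscr P_k$ be the set of polynomials $\pi$ of degree at most $k$ with $\pi(1)=1$ and $|\pi|\le1$ on the closed unit disc. The error after $k$ steps of the plain, the damped or the averaged iteration is $\pi(\mathscr L)$ times the initial error, for some $\pi\in\mathscr P_k$.

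**Lemma 2.1**

(i) A cycle of the averaged iteration at least halves the error in $\|\cdot\|_\Lambda$. If $t\in\mathscr B$ and $0<\varepsilon<1$, the Euclidean error is multiplied by at most $\varepsilon$ after a number of steps not exceeding

$$4N\lceil\log_2(\sqrt2\,\kappa/\varepsilon)\rceil \tag{6}$$

(ii) For every $\Lambda$, every $\pi\in\mathscr P_k$ and every $x$,

$$\|x-\pi(\mathscr L)x\|_\Lambda\le k\,\|x-\mathscr Lx\|_\Lambda \tag{7}$$

*Proof*
We have $\sum_{j=0}^{\ell}T^j=K^{-1}(I-T^{\ell+1})$. The mean of these powers therefore has norm at most $2\nu/(\ell+1)\le1/2$. Together with (5), this proves (i).

For (ii), write $1-\pi(w)=(1-w)\tilde\pi(w)$. Bernstein's inequality gives $|\pi'|\le k$ on the disc, and integration from $w$ to $1$ gives $|\tilde\pi|\le k$ there. By von Neumann's inequality, a polynomial in a contraction has norm at most its maximum modulus on the disc. Hence $\|\tilde\pi(T)\|\le k$. $\square$

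Our benchmark is

$$k_*:=\min\Big\{k\ \Big|\ \|\pi(\mathscr L(t))\|\le\frac1{3\kappa}\ \text{ for some }t\in\mathbb R^m,\ \pi\in\mathscr P_k\Big\} \tag{8}$$

The norm in (8) is Euclidean and the parameters are unrestricted. In particular, no choice of parameters lets the plain AHSS iteration guarantee a relative error $\varepsilon\le1/(3\kappa)$ in fewer than $k_*$ steps.

## 3. THE OPTIMAL ITERATION PARAMETERS

In this section we show that $\log\nu$ is convex and that its minimum over $\mathscr B$ determines $k_*$ up to a logarithmic factor. Define the parameter-free matrices

$$Z_1=\begin{bmatrix}I\\S\end{bmatrix},\qquad Z_2=\begin{bmatrix}I\\H\\\sqrt2H^{1/2}\end{bmatrix},\qquad G_0=\tfrac12Z_1A^{-1}Z_2^*$$

and put

$$D_1=\operatorname{diag}(\Lambda^{1/2},\Lambda^{-1/2}),\qquad D_2=\operatorname{diag}(\Lambda^{1/2},\Lambda^{-1/2},I),\qquad G=D_1G_0D_2$$

**Lemma 3.1**
For $i=1,2$, the matrix $Q_i=D_iZ_iV_i^{-1}$ has orthonormal columns, and its first two blocks are $Y_i$ and $I-Y_i$. Moreover,

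$$G=Q_1K^{-1}Q_2^* \tag{9}$$

In particular, $\nu=\|G\|$ and $\|x\|_\Lambda=\|D_1Z_1x\|$.

*Proof*
Since $S^*=-S$ and $H^*=H$,

$$Z_1^*D_1^2Z_1=\Lambda+S^*\Lambda^{-1}S=V_1^*V_1,\qquad Z_2^*D_2^2Z_2=\Lambda+H\Lambda^{-1}H+2H=V_2^*V_2$$

Thus $Q_i^*Q_i=I$. The first block of $Q_i$ is $\Lambda^{1/2}V_i^{-1}=Y_i$, and the first two blocks add up to $I$. Equation (9) follows from (3). $\square$

**Theorem 3.1**
Assume (2).

(i) For every partition, $\log\nu(t)$ is convex on $\mathbb R^m$.

(ii) Let $\Lambda=\operatorname{diag}(\alpha I_p,\beta I_q)$. Divide $G_1=\frac12Z_1A^{-1}[\,I\ \ H\,]$ into $4\times4$ blocks according to the sizes $p,q,p,q$, and let $c_{ij}$ be their norms. With $d=(\alpha^{1/2},\beta^{1/2},\alpha^{-1/2},\beta^{-1/2})$,

$$\max_{i,j}d_ic_{ij}d_j\le\nu(\Lambda)\le4\sqrt2\,\max_{i,j}d_ic_{ij}d_j$$

*Proof*
Part (i) follows from Lemmas 3.1 and A1, because $\log D_1$ and $\log D_2$ are linear in $t$.

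The inequalities $0\preceq2H\preceq\Lambda+H\Lambda^{-1}H$, inserted in $GG^*$, give $\|D_1G_1D_1\|\le\|G\|\le\sqrt2\|D_1G_1D_1\|$. The norm of a $4\times4$ block matrix lies between its largest block norm and four times that number. This proves (ii). $\square$

For two parameters and arbitrary $C$, a linear program in $\log\alpha$ and $\log\beta$ thus minimizes $\nu$ within the factor $4\sqrt2$.

Convexity alone does not say where good parameters lie. In general scaling problems they can be exponentially far apart: halving the norm of the nilpotent Jordan block of order $n$ by a diagonal similarity requires entries with ratio at least $2^{n-1}$. The next lemma is what excludes this behavior here. Put

$$\underline D_1=\operatorname{diag}(\underline\lambda^{1/2}I,\overline\lambda^{-1/2}I),\qquad \underline D_2=\operatorname{diag}(\underline D_1,0)$$

**Lemma 3.2**
Assume (2), and let $t\in\mathscr B$ and $\nu=\nu(t)$. Then

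$$\|\underline D_1G_0D_2\|\le\sqrt{5\nu},\qquad\|D_1G_0\underline D_2\|\le\sqrt{5\nu} \tag{10}$$

Consequently $\nu\le5\kappa$ on $\mathscr B$, and $\nu(t^{(0)})\le5\sqrt\kappa$ at the center $t^{(0)}$ of $\mathscr B$.

*Proof*
By Lemma 3.1, the two norms equal $\frac12\|\underline D_1Z_1A^{-1}V_2^*\|$ and $\frac12\|\underline D_2Z_2A^{-*}V_1^*\|$. Fix a unit vector $w$ and let $v=\Lambda^{-1/2}w$. We define $x$ and $u$ in two ways.

(a) For the first norm, let $Ax=V_2^*w=(\Lambda+H)v$ and $u=x-v$.

(b) For the second norm, let $A^*u=V_1^*w=(\Lambda-S)v$ and $x=v-u$.

In both cases $Hu+Sx=\Lambda v$. Put $\chi=(u^*Hu)^{1/2}$, so that $\chi^2=\Re\,u^*(\Lambda v-Sx)$. Using $\Re\,x^*Sx=0$, $v^*\Lambda v=1$ and (3), we find

$$\chi^2+1=\begin{cases}\Re\,v^*(\Lambda+S)x=2\Re\,w^*K^{-1}w&\text{in case (a)}\\ \Re\,v^*(\Lambda+H)u=2\Re\,w^*K^{-*}w&\text{in case (b)}\end{cases}$$

Hence $\chi^2+1\le2\nu$.

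Since $t\in\mathscr B$, we have $\underline\lambda^{1/2}\|v\|\le1$ and $\|\Lambda v\|\le\overline\lambda^{1/2}$. Let the subscripts 1 and 2 denote the first $p$ and the last $q$ components of a vector. In both cases, (2) gives successively

$$\overline\lambda^{-1/2}\|Hu\|\le\chi,\qquad\overline\lambda^{-1/2}\|Sx\|\le\chi+1$$

$$\underline\lambda^{1/2}\|u_1\|\le\chi,\qquad\underline\lambda^{1/2}\|x_1\|\le\chi+1$$

$$\underline\lambda^{1/2}\|x_2\|\le\sqrt2(\chi+1),\qquad\underline\lambda^{1/2}\|u_2\|\le\sqrt2(\chi+1)+1$$

Therefore

$$\|\underline D_1Z_1x\|^2\le4(\chi+1)^2,\qquad\|\underline D_2Z_2u\|^2\le2\chi^2+(\sqrt2\chi+\sqrt2+1)^2$$

By the Cauchy–Schwarz inequality, both are at most $10(\chi^2+1)\le20\nu$. This proves (10).

Finally, $\nu=\|G\|\le\|D_1\underline D_1^{-1}\|\sqrt{5\nu}$. The first factor is at most $\kappa^{1/2}$ on $\mathscr B$ and equals $\kappa^{1/4}$ at its center. $\square$

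**Theorem 3.2**
Assume (2), and let $\nu_{\mathscr B}=\min_{t\in\mathscr B}\nu(t)$ and $\nu_*=\inf_{t\in\mathbb R^m}\nu(t)$. For every partition,

$$\sqrt{\nu_{\mathscr B}}\le\sqrt{\nu_*}+5 \tag{11}$$

and

$$\tfrac14\nu_{\mathscr B}-25\le k_*\le4\nu_{\mathscr B}\lceil\log_2(5\kappa^2)\rceil \tag{12}$$

*Proof*
Take any $t\in\mathbb R^m$. Move each $t_j$ to the nearest point of $[\log\underline\lambda,\log\overline\lambda]$, obtaining $t'\in\mathscr B$. Primes refer to $t'$.

Let $\Pi_i$ be the coordinate projector onto the positions where the entry of $D_i'$ exceeds that of $D_i$. At such a position the parameter has been moved to an endpoint, so $\Pi_iD_i'=\Pi_i\underline D_i$. By (10), both $\|\Pi_1G'\|$ and $\|G'\Pi_2\|$ are at most $\sqrt{5\nu'}$. Since $2\sqrt5<5$, there is a unit vector $w$ with

$$\Pi_2w=0,\qquad\|(I-\Pi_1)G'w\|\ge\nu'-5\sqrt{\nu'}$$

Put $x=\frac12A^{-1}Z_2^*D_2'w$, and define the seminorm $[u]=\|(I-\Pi_1)D_1'Z_1u\|$. By the choice of $\Pi_1$, it is bounded by both $\|u\|_\Lambda$ and $\|u\|_{\Lambda'}$. Since $D_1'Z_1x=G'w$,

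$$[x]\ge\nu'-5\sqrt{\nu'},\qquad\|x\|_{\Lambda'}\le\nu' \tag{13}$$

Since $\Pi_2w=0$, we can write $D_2'w=D_2\tilde w$ with $\|\tilde w\|\le1$. Then $Q_1V_1x=G\tilde w$, and (9) gives $KV_1x=Q_2^*\tilde w$. Thus

$$\|x-\mathscr L(t)x\|_\Lambda=\|KV_1x\|\le1 \tag{14}$$

It follows that $\nu(t)\ge\|x\|_\Lambda\ge\nu'-5\sqrt{\nu'}$. Hence $\sqrt{\nu'}\le\sqrt{\nu(t)}+5$, which proves (11).

Now let $t$ and $\pi\in\mathscr P_k$ satisfy the inequality in (8). By (5), $\pi(\mathscr L(t))$ has norm at most $\sqrt2/3<1/2$ with respect to $\|\cdot\|_{\Lambda'}$. From (7), (13) and (14),

$$\tfrac12\nu'\ge[\pi(\mathscr L(t))x]\ge[x]-\|x-\pi(\mathscr L(t))x\|_\Lambda\ge\nu'-5\sqrt{\nu'}-k$$

As $5\sqrt{\nu'}\le\nu'/4+25$, we obtain $k\ge\nu'/4-25$. This is the lower bound in (12). The upper bound is (6) with $N=\nu_{\mathscr B}$ and $\varepsilon=1/(3\kappa)$. $\square$

## 4. COMPUTATION OF THE PARAMETERS

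Evaluating $\nu(t)$ by iteration is expensive when $t$ is poor. We therefore use a function whose gradient requires only separating the singular values of $K$ at a level $1/N$. For $N>0$ and an integer $r\ge1$, let

$$F_N(t)=\sum_{i=1}^n\log\big(1+(N\sigma_i(K))^{-2r}\big),\qquad\psi(\lambda)=\frac1{1+(N^2\lambda)^r}$$

Put $\Psi_1=\psi(K^*K)$, $\Psi_2=\psi(KK^*)$ and $\Sigma=\operatorname{tr}\Psi_1=\operatorname{tr}\Psi_2$. Define the nonnegative numbers

$$a_j^+=\frac12\sum_{i=1}^2\operatorname{tr}(P_jY_i\Psi_iY_i^*),\qquad a_j^-=\frac12\sum_{i=1}^2\operatorname{tr}\big(P_j(I-Y_i)\Psi_i(I-Y_i)^*\big) \tag{15}$$

Lemma 3.1 and the inequality $w/(1+w)\le\log(1+w)$ give

$$Y_i^*Y_i+(I-Y_i)^*(I-Y_i)\preceq I,\qquad\sum_j(a_j^++a_j^-)\le\Sigma\le F_N(t) \tag{16}$$

**Lemma 4.1**
Let $a_j^\pm$ and $\Sigma$ be evaluated at $t$. For all $h,t^\circ\in\mathbb R^m$ and $\omega>0$,

$$F_N(t+h)-F_N(t)\le\Delta(h):=\sum_j\big[a_j^+(e^{2rh_j}-1)+a_j^-(e^{-2rh_j}-1)\big] \tag{17}$$

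and

$$2r\sum_j(a_j^+-a_j^-)(t_j^\circ-t_j)\le F_{Ne^{-\omega}}(t^\circ)-F_N(t)-2r\omega\Sigma \tag{18}$$

*Proof*
Let $\Phi(W)=\log\det(I+(WW^*)^r)=\Phi(W^*)$. With $W=G(t)/N$, Lemma 3.1 gives

$$F_N(t+h)=\Phi(e^{X_1/2}We^{X_2/2})$$

where $X_1=\operatorname{diag}(\sum_jh_jP_j,-\sum_jh_jP_j)$ and $X_2=\operatorname{diag}(X_1,0)$. By Lemma A1, this is at most $\frac12\Phi(e^{X_1}W)+\frac12\Phi(e^{X_2}W^*)$.

By (9), $(WW^*)^r(I+(WW^*)^r)^{-1}=Q_1\Psi_1Q_1^*$, and the corresponding matrix for $W^*$ is $Q_2\Psi_2Q_2^*$. Lemma A2 therefore yields

$$F_N(t+h)\le F_N(t)+\frac12\sum_{i=1}^2\operatorname{tr}\big[Q_i\Psi_iQ_i^*(e^{2rX_i}-I)\big]$$

Inserting the blocks of $Q_i$ gives (17).

Both sides of (17) are smooth and vanish at $h=0$, so $\partial F_N/\partial t_j=2r(a_j^+-a_j^-)$. Direct differentiation gives $\partial F_N/\partial\log N=-2r\Sigma$. By Lemma A1, $F_N(t)$ is jointly convex in $(t,\log N)$. Its tangent inequality at $(t,\log N)$, evaluated at $(t^\circ,\log N-\omega)$, is (18). $\square$

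The bound (17) separates over the groups. It is minimized by multiplying the $j$th parameter by $(a_j^-/a_j^+)^{1/(4r)}$, for all $j$ at once. The procedure below is a safeguarded form of this rule, with estimated traces.

Fix an accuracy $\omega\in(0,1]$ and a failure probability $\delta\in(0,1/2]$. With $R=\log\kappa$, set

$$i_{\max}=2+\Big\lceil\frac{\log(10\sqrt\kappa)}\omega\Big\rceil,\quad\tau=\frac\delta{8i_{\max}},\quad r=\Big\lceil\frac{\log(n/\tau^2)}{2\omega}\Big\rceil,\quad\theta=\frac\omega{2R}$$

$$\gamma=\frac\theta{2rR},\quad s=\Big\lceil\frac{16}{\theta^2}\Big\rceil,\quad\xi=\frac{\tau^2}{16nrR},\quad J=\Big\lceil\frac1\gamma\log\frac{7nrR}{\tau^2}\Big\rceil$$

For $N\ge1/2$, let $\phi$ be the real polynomial of Lemma A3, so that $|\phi^2-\psi|\le\xi$ on $[0,4]$. This interval contains the spectra of $K^*K$ and $KK^*$. A *probe* is a new, independent standard complex Gaussian vector $\zeta$, with $\mathbb E\,\zeta\zeta^*=I$.

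**The balancing procedure at level $N$.** Start at $t=t^{(0)}$ and repeat the following $J$ times.

*Step 1:* For each of $s$ probes, compute $u_1=\phi(K^*K)\zeta$ and $u_2=\phi(KK^*)\zeta$. Let $\tilde a_j^+$ and $\tilde a_j^-$ be the means over the probes of

$$\frac12\sum_{i=1}^2\|P_jY_iu_i\|^2\qquad\text{and}\qquad\frac12\sum_{i=1}^2\|P_j(I-Y_i)u_i\|^2$$

*Step 2:* Replace $t$ by $t+h$, where $h_j$ is the number nearest to $(4r)^{-1}\log(\tilde a_j^-/\tilde a_j^+)$ that satisfies

$$|2rh_j|\le\theta,\qquad\log\underline\lambda\le t_j+h_j\le\log\overline\lambda \tag{19}$$

Infinite values are moved to the corresponding endpoint, and $0/0$ is read as $1$.

**Lemma 4.2**
For $N\ge1/2$ and every $t^\circ\in\mathscr B$, the output $\hat t\in\mathscr B$ satisfies

$$\mathbb E\,F_N(\hat t)\le F_{Ne^{-\omega}}(t^\circ)+2\tau^2$$

*Proof*
Condition on the current $t$, and let $\mathscr E=\sum_{j,\pm}|\tilde a_j^\pm-a_j^\pm|$. The mean of $\tilde a_j^\pm$ is (15) with $\phi^2$ in place of $\psi$. By (16), the absolute biases add up to at most $n\xi$.

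Each sample has the form $\zeta^*W\zeta$ with $W\succeq0$. Its mean is $\operatorname{tr}W$, and its variance is $\operatorname{tr}W^2\le(\operatorname{tr}W)^2$. Hence

$$\mathbb E\,\mathscr E\le s^{-1/2}(\Sigma+n\xi)+n\xi\le\tfrac14\theta\Sigma+2n\xi \tag{20}$$

Let $\tilde\Delta$ be $\Delta$ formed with the estimates. The step $h$ minimizes $\tilde\Delta$ subject to (19), and $|\tilde\Delta-\Delta|\le2\theta\mathscr E$ on that set. The vector $h^\circ=\gamma(t^\circ-t)$ also satisfies (19), because $\gamma\le1$ and $2r\gamma R=\theta$. Therefore

$$\Delta(h)\le\Delta(h^\circ)+4\theta\mathscr E \tag{21}$$

Write $F^\circ=F_{Ne^{-\omega}}(t^\circ)$. We use $e^w-1\le w+w^2$ for $|w|\le1$, then (16) and (18), and finally $2r\gamma\omega=2\theta^2$. This gives

$$\Delta(h^\circ)\le\gamma\big(F^\circ-F_N(t)-2r\omega\Sigma\big)+\theta^2\Sigma=\gamma\big(F^\circ-F_N(t)\big)-\theta^2\Sigma$$

The last term cancels the sampling error in (20) and (21). By (17),

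$$\mathbb E\,F_N(t+h)\le(1-\gamma)F_N(t)+\gamma F^\circ+8\theta n\xi$$

Lemma 3.2 gives $F_N(t^{(0)})\le n\log(1+(10\sqrt\kappa)^{2r})\le7nrR$. After $J$ updates,

$$\mathbb E\,F_N(\hat t)\le F^\circ+7nrR\,e^{-\gamma J}+\frac{8\theta n\xi}\gamma\le F^\circ+2\tau^2\qquad\square$$

The right level $N$ is unknown, so we approach it from below.

**The self-tuning procedure.** For $i=1,\dots,i_{\max}$, run the balancing procedure at level $N_i=e^{i\omega}/2$. At its output $\hat t$, draw one more probe. If $\|\phi(K^*K)\zeta\|^2\le\tau$, return $(\hat t,N_i)$ and stop. If no level is accepted, return $(t^{(0)},5\sqrt\kappa)$.

**Theorem 4.1**
Assume (2), take any partition, and put $L=\log(n\kappa/(\omega\delta))$. With probability at least $1-\delta$, the self-tuning procedure returns $\hat t\in\mathscr B$ and $N$ such that

$$\nu(\hat t)\le N\le e^{3\omega}\nu_{\mathscr B}\le e^{3\omega}(\sqrt{\nu_*}+5)^2$$

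and it uses $O(\omega^{-6}R^4L^4\,\nu_{\mathscr B})$ sweeps. These involve $O(\omega^{-3}R^3L^2)$ different parameter matrices. The implied constants are absolute.

*Proof*
The levels use independent probes, so we may imagine that all of them are run.

Suppose that the output at level $N_i$ has $\nu(\hat t)>N_i$. Then $K^*K$ has a unit eigenvector $v$ with eigenvalue below $N_i^{-2}$. At this eigenvalue $\phi^2\ge1/2-\xi\ge1/4$, so acceptance implies $|v^*\zeta|^2\le4\tau$. Since $|v^*\zeta|^2$ is exponentially distributed with mean one, this has probability at most $4\tau$.

Let $i_0=2+\lceil\omega^{-1}\log(2\nu_{\mathscr B})\rceil$. By Lemma 3.2, $i_0\le i_{\max}$, and

$$e^{2\omega}\nu_{\mathscr B}\le N_{i_0}\le e^{3\omega}\nu_{\mathscr B}$$

Apply Lemma 4.2 at this level, with $t^\circ$ a minimizer of $\nu$ on $\mathscr B$. Then $F^\circ\le ne^{-2r\omega}\le\tau^2$. By (16),

$$\mathbb E\|\phi(K^*K)\zeta\|^2\le\mathbb E\,F_{N_{i_0}}(\hat t)+n\xi\le4\tau^2$$

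By Markov's inequality, level $i_0$ is rejected with probability at most $4\tau$. Outside an event of probability $4\tau(i_0+1)\le\delta$, the procedure thus stops by level $i_0$ and its output satisfies $\nu(\hat t)\le N$. The last asserted inequality is (11).

It remains to count the work. We have

$$r=O(L/\omega),\quad s=O(R^2/\omega^2),\quad J=O(R^2L^2/\omega^2),\quad i_{\max}=O(R/\omega)$$

By Lemma A3, a probe at level $N_i$ costs $O(N_iL^2/\omega)$ sweeps. Each level uses $Js+1$ probes and at most $J+1$ parameter matrices. Since $\sum_{i\le i_0}N_i=O(\nu_{\mathscr B}/\omega)$, the bounds follow. $\square$

Combining this with Theorem 3.2 gives the main result.

**Theorem 4.2**
Let $A$ be the matrix in (1), or any other matrix satisfying (2), with $\underline\lambda$ and $\overline\lambda$ given. Take any partition of the unknowns, let $k_*$ be defined by (8), and run the self-tuning procedure with $\omega=1/5$. In exact arithmetic, the following hold with probability at least $1-\delta$.

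(i) The procedure uses $O(k_*\log^8(n\kappa/\delta))$ sweeps and $O(\log^5(n\kappa/\delta))$ parameter matrices, with absolute constants.

(ii) For every right-hand side, every initial vector and every $0<\varepsilon\le1/(3\kappa)$, the averaged AHSS iteration with the returned $(\hat t,N)$ multiplies the Euclidean error by at most $\varepsilon$ within

$$64\,(k_*+25)\log_2(1/\varepsilon) \tag{22}$$

steps.

*Proof*
By (12), $\nu_{\mathscr B}\le4(k_*+25)$, and clearly $k_*\ge1$. Theorem 4.1 gives (i) and $\nu(\hat t)\le N\le2\nu_{\mathscr B}\le8(k_*+25)$. Since $\sqrt2\kappa\le1/(2\varepsilon)$, the number (6) is at most $8N\log_2(1/\varepsilon)$. This proves (ii). $\square$

## 5. PROPERTIES OF THE PRECONDITIONED MATRICES

The tuned parameters also serve for Krylov subspace methods. In addition, balancing controls the number of small eigenvalues at levels $N$ for which no parameters remove them all.

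**Theorem 5.1**
Assume (2).

(i) On the event of Theorem 4.2, and for $0<\varepsilon\le1/(3\kappa)$, full GMRES with the left preconditioner $M(\hat t)$ multiplies the norm of the preconditioned residual by at most $\varepsilon$ within the number of steps (22).

(ii) Let $N\ge e^\omega/2$. Suppose that for some $t^\circ\in\mathscr B$ at most $k$ singular values of $K(t^\circ)$ are smaller than $e^{2\omega}/N$. Let $\hat t$ be the output of the balancing procedure at level $N$. Then the expected number of eigenvalues of $M(\hat t)^{-1}A$ with modulus at most $1/(eN)$ is at most $k\log(15\kappa)+2\tau^2$.

*Proof*
The error matrix of the averaged iteration is a polynomial in $M^{-1}A$ with value one at zero, and its norm is at most $\varepsilon$. GMRES minimizes over such polynomials, which proves (i).

Under the hypothesis of (ii), the bound $\nu(t^\circ)\le5\kappa$ gives

$$F_{Ne^{-\omega}}(t^\circ)\le ne^{-2r\omega}+k\log(1+(10\kappa)^{2r})\le\tau^2+2rk\log(15\kappa)$$

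Apply Weyl's inequalities and the majorization principle, both recalled in the proof of Lemma A1, to $K^{-1}$. They give

$$\sum_i\log\big(1+(N|\lambda_i(K)|)^{-2r}\big)\le F_N$$

Each eigenvalue in question contributes at least $2r$ to this sum. Lemma 4.2 completes the proof. $\square$

**Example.** Additional parameters can give an unbounded gain, even when $B$ has a constant diagonal and $E^*E$ is a multiple of $I$. Let $v_1,\dots,v_4$ be the normalized columns of a Hadamard matrix of order four. Let $B_0$ have these eigenvectors, with eigenvalues $1,1,\kappa,\kappa$. Take

$$B=B_0\oplus B_0,\qquad E=\sqrt\kappa\,\big([v_1]\oplus[v_1\ v_2\ v_3]\big),\qquad C=0$$

Then (2) holds with $\underline\lambda=1$ and $\overline\lambda=\kappa$.

If each half uses scalar parameters $\alpha$ and $\beta$, the problem decouples along the $v_i$. An unconstrained eigenvector with eigenvalue $\eta$ gives a block of $K^{-1}$ with norm $(1+\alpha/\eta)/2$. A constrained one gives a block with norm

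$$\frac{\sqrt{1+c^2}}2\left\|\begin{bmatrix}0&-1\\1+\eta/\alpha&c\,\eta/\alpha\end{bmatrix}\right\|,\qquad c=\sqrt{\alpha\beta/\kappa}$$

With a common $\alpha$, the vector $v_2$ in the first half and $v_3$ in the second force $\nu\ge(1+\sqrt\kappa)/2$. With $\alpha=1$ in the first half, $\alpha=\kappa$ in the second and $\beta=1$, we get $\nu\le\sqrt3$. By (12), a third parameter lowers $k_*$ from $\Omega(\sqrt\kappa)$ to $O(\log\kappa)$.

## 6. CONCLUSION

For every matrix satisfying (2), the best iteration count $k_*$ over all fixed diagonal parameters is determined, up to a logarithmic factor, by a convex problem on an explicit box. That problem can be solved approximately with AHSS sweeps alone, at a polylogarithmic multiple of $k_*$. In this sense $n$ parameters are hardly more difficult to choose than two, and the spectral bounds enter the overhead only through their logarithms.

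These results answer the question of [7] on generalized saddle-point problems in terms of iteration counts and up to logarithmic factors. They do not give the exact minimizer of the spectral radius. The lower bound in (12) does not cover parameters that change at every step, or the polynomials generated by GMRES.

Theorem 4.2 is a complexity result. Its constants and logarithmic powers are too large to recommend the stated settings in practice, and for one or two parameters a grid search would be cheaper. We have made no numerical experiments. Smaller powers and an analysis with inexact solves remain open.

## APPENDIX A

Singular values are arranged in decreasing order. The first lemma is a version of the convexity in [15, 16].

**Lemma A1**
Let $W$ have rank at least $k$, and let $f$ be convex and nondecreasing on $\mathbb R$. Then $\sum_{i\le k}f(\log\sigma_i(e^XWe^{X'}))$ is a convex function of the pair of real diagonal matrices $(X,X')$.

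*Proof*
We use three facts from [21, Section 3.3]. The first two are Weyl's and Horn's inequalities,

$$\prod_{i\le l}|\lambda_i(U)|\le\prod_{i\le l}\sigma_i(U),\qquad\prod_{i\le l}\sigma_i(UV)\le\prod_{i\le l}\sigma_i(U)\sigma_i(V)$$

where eigenvalues are ordered by decreasing modulus. The third is the majorization principle: if every partial sum of a nonincreasing sequence $(c_i)$ is at most that of a nonincreasing sequence $(d_i)$, then $\sum f(c_i)\le\sum f(d_i)$.

By continuity it suffices to prove midpoint convexity, and we may absorb the midpoint into $W$. Put $W_\pm=e^{\pm X}We^{\pm X'}$. Then $W_+W_-^*=e^XWW^*e^{-X}$ is similar to $WW^*$. Hence

$$\prod_{i\le l}\sigma_i(W)^2\le\prod_{i\le l}\sigma_i(W_+)\sigma_i(W_-)\qquad(l\le k)$$

Take logarithms, apply the majorization principle, and then use the convexity of $f$ in each term. $\square$

**Lemma A2**
Let $\Phi(W)=\log\det(I+U^r)$, where $U=WW^*$ and $r\ge1$. For every real diagonal $X$,

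$$\Phi(e^XW)\le\Phi(W)+\operatorname{tr}\big[U^r(I+U^r)^{-1}(e^{2rX}-I)\big]$$

*Proof*
Araki's inequality [22] states that $\operatorname{tr}f((VUV)^r)\le\operatorname{tr}f(V^rU^rV^r)$ for $U,V\succeq0$ and $r\ge1$. Here $f$ is continuous and increasing, $f(0)=0$, and $f(e^w)$ is convex in $w$. With $f(w)=\log(1+w)$ and $V=e^X$, it gives

$$\Phi(e^XW)\le\log\det(I+e^{rX}U^re^{rX})=\log\det(I+U^{r/2}e^{2rX}U^{r/2})$$

The function $\log\det$ is concave on positive definite matrices. Its tangent inequality at $I+U^r$ gives the claim. $\square$

**Lemma A3**
Let $N\ge1/2$, let $r\ge1$ be an integer, and let $0<\xi\le1/4$. Chebyshev interpolation gives a real polynomial $\phi$ of degree $O(rN\log(rN/\xi))$ with $|\phi^2-\psi|\le\xi$ on $[0,4]$.

*Proof*
Consider $f(w)=(1+(2Nw)^{2r})^{-1/2}$ in the strip $|\Im w|\le c:=1/(16rN)$. If $|2Nw|\le1/2$, then $|(2Nw)^{2r}|\le1/4$. Otherwise $w$ makes an angle of at most $\arcsin(1/(4r))\le\pi/(8r)$ with the real axis, so $\Re\,(2Nw)^{2r}\ge0$. Thus $f$ is analytic in the strip and bounded there by $2$.

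The strip contains the Bernstein ellipse with parameter $1+c$. By [23, Theorem 8.2], the Chebyshev interpolant of degree $2d$ has error at most $8c^{-1}(1+c)^{-2d}$ on $[-1,1]$. This is at most $\xi/3$ for some $d=O(rN\log(rN/\xi))$.

The interpolant is real and even, so it equals $\phi(4w^2)$ with $\deg\phi\le d$. On $[-1,1]$ we have $f(w)^2=\psi(4w^2)$ and $0<f\le1$. Hence $|\phi^2-\psi|\le(\xi/3)(2+\xi/3)\le\xi$. $\square$
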